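\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ee}{\mathrm{e}}

\allowdisplaybreaks

\title{\bf On Approximating Bipartite Matching with Separation:\\ Below $4/3$ for Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In bipartite matching with separation, one side of the graph is a path or a grid, and we seek a matching of maximum cardinality whose vertices on that side are more than $s$ apart.
For paths, the known polynomial-time approximation ratios are $4/3+\eps$ for $s=1$ and $3/2+\eps$ in general.
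We obtain the ratio $\frac43(1-16^{-s})+\eps$ for any fixed $\eps>0$, which is $5/4+\eps$ for $s=1$.
We also obtain the ratio $4/3-\delta$ for all $s$ at once, where $\delta>0$ is a very small absolute constant.
For grids, we give the ratio $\ee/(\ee-1)+\eps$ under any fixed norm whose distances can be compared with $s$ efficiently.
All algorithms are deterministic and allow $s$ to be part of the input.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{bipartite matching with separation}, introduced by Manurangsi, Segal-Halevi, and Suksompong~\cite{MSS23}, each agent lists the positions that it accepts, and we wish to place as many agents as possible while keeping any two of them more than $s$ apart.
The positions may lie on a path, like appointments that need a pause between them, or on a grid, like seats in a hall.
Manurangsi et al.\ proved that the problem is APX-hard on paths for every $s\ge1$.
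For paths, they gave a $(4/3+\eps)$-approximation when $s=1$, and a ratio slightly below $2$ for general $s$.
For grids, their ratios are slightly below $3$ in the $\ell_1$ and $\ell_\infty$ metrics, $4$ in the Euclidean metric, and $13.5$ for an arbitrary norm.

These bounds come from reductions to $3$-Set Packing \cite{Cygan13,FY14} and to Maximum Independent Set in $d$-claw-free graphs, with $d=4$ for paths.
Other algorithms for the latter problem already improve on the ratio $2$.
Local search gives $3/2+\eps$ for paths in polynomial time \cite{HS89,Hal95}, a bound recently extended to weighted instances \cite{WYY26}, and it gives $4/3+\eps$ in quasi-polynomial time \cite{CGM13}.\footnote{For the $\ell_1$ grid, the quasi-polynomial algorithm gives $2+\eps$. Hajiaghayi and Mittal~\cite{HM26} achieve $d/4+O(\sqrt d)$ in $d$-claw-free graphs, which is an improvement for large $d$.}
The problem on a path is also the equal-length case of Job Interval Selection, for which Chuzhoy et al.~\cite{COR06} obtained the ratio $\ee/(\ee-1)+\eps$.\footnote{The recent algorithms for throughput maximization \cite{AGTW26,CKK26} require the allowed starting times of each job to form an interval. Under that assumption, our problem can be solved exactly \cite{MSS23}.}
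To our knowledge, no ratio below $4/3$ has been published for any $s\ge1$.
Does the geometry of a path allow us to do better?

We show that it does, for every $s$.
Theorem~\ref{thm:explicit} gives the ratio $\frac43(1-16^{-s})+\eps$, and in particular $5/4+\eps$ for $s=1$.
This advantage over $4/3$ vanishes as $s$ grows, but Theorem~\ref{thm:uniform} gives a ratio $4/3-\delta$ with $\delta>0$ independent of $s$.
Our value of $\delta$ is extremely small, so its interest is qualitative.
For grids, Theorem~\ref{thm:grid} combines standard techniques to reach $\ee/(\ee-1)+\eps\approx1.582+\eps$ for any fixed norm with efficient distance comparisons.
All of these results concern the unweighted problem.

\section{Preliminaries}

The input is a bipartite graph $G=(A,B,E)$ on $n\ge2$ vertices, together with a separation parameter~$s$.
We call the vertices in $A$ \emph{agents} and those in $B$ \emph{positions}, so every edge has an agent and a position.
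Two edges \emph{overlap} if their positions are at distance at most $s$.
They \emph{conflict} if they overlap or have the same agent, and they are \emph{twins} if they overlap and have the same agent.
In particular, each edge is its own twin.
A set of edges is \emph{feasible} if no two distinct members conflict; the feasible sets are exactly the matchings with separation $s$.
We write $\OPT$ for their maximum size, $[k]$ for $\{1,\dots,k\}$, and $y_+$ for $\max\{y,0\}$.
Logarithms are in base $2$.

We will use three known tools.

\paragraph{Color coding.}
Our local search relies on families of perfect hash functions.

\begin{theorem}[\cite{AYZ95,NSS95}]
\label{thm:hash}
Given a finite set $U$ and an integer $k\ge1$, one can construct in time $2^{O(k)}|U|^{O(1)}$ a family of maps $U\to[k]$ such that, for each subset of $U$ of size at most $k$, some map in the family is injective on that subset.
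\end{theorem}

\paragraph{Blocks and configurations.}
An \emph{$L$-block system} is a collection of disjoint subsets of $B$, called \emph{blocks}, with two properties: positions in different blocks are more than $s$ apart, and no block contains $L+1$ positions that are pairwise more than $s$ apart.
A \emph{configuration} of a block is a feasible set, possibly empty, whose positions all lie in that block.
The next lemma is the usual rounding of a configuration linear program \cite{COR06,FGMS11}.

\begin{lemma}
\label{lem:lp}
Fix $L$. Given an $L$-block system, let $K$ be the maximum size of a feasible set whose positions all lie in blocks.
One can compute in polynomial time a distribution over the configurations of each block, such that the following holds for every $t\in[0,1]$.
If each block independently draws a configuration from its distribution with probability $t$, and draws nothing otherwise, then each agent is drawn with probability at most $t$, and the expected number of distinct agents drawn is at least $(1-\ee^{-t})K$.
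\end{lemma}

\begin{proof}
Introduce a variable $x_{Q,C}\ge0$ for each block $Q$ and each of its $n^{O(L)}$ configurations $C$, with $\sum_Cx_{Q,C}=1$ for every $Q$.
For an agent $v$, let $y_v$ be the sum of $x_{Q,C}$ over the pairs in which $C$ uses $v$.
Maximize $\sum_vy_v$ subject to $y_v\le1$ for all $v$; the optimum is at least $K$.
Agent $v$ is drawn with probability at most $ty_v\le t$, and with probability at least $1-\ee^{-ty_v}\ge(1-\ee^{-t})y_v$.
\end{proof}

\paragraph{Variance of a random union.}
The Efron--Stein inequality \cite[Theorem~3.1]{BLM13} states that if $f$ is a bounded function of finitely many independent random variables, and $f_i$ is a bounded function of all but the $i$-th of them, then $\Var f\le\sum_i\Ex(f-f_i)^2$.
We need a standard consequence.

\begin{lemma}
\label{lem:var}
Consider a finite set whose elements have weights in $[0,w]$.
Let $S$ be the union of finitely many independent random subsets, each of size at most $\kappa$.
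Then the total weight of $S$ has variance at most $\kappa w^2\,\Ex|S|$.
\end{lemma}

\begin{proof}
Let $f$ be the weight of $S$, and let $f_i$ be the weight of the union with the $i$-th subset omitted.
Then $0\le f-f_i\le\kappa w$ and $\sum_i(f-f_i)\le f\le w|S|$.
Hence $\sum_i(f-f_i)^2\le\kappa w^2|S|$.
\end{proof}

\section{One Dimension}
\label{sec:1D}

In this section $B=[b]$, the distance between $j$ and $j'$ is $|j-j'|$, and $s$ is an integer; without loss of generality, $1\le s\le b$.
We cut the path into consecutive \emph{cells} of $s+1$ positions each, where the last cell may be shorter.

An edge $e$ overlaps at most two members of a feasible set, and shares its agent with at most one.
Hence it conflicts with at most three members.
This bound drops to two if the set contains a twin of $e$, which has then been counted twice.
It also drops to two if the set contains an edge at the same position as $e$, since $e$ then overlaps no other member.

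\subsection{Local search}

Both algorithms for paths rest on the following lemma.
Without the term $|Z|$, it would only give a $(4/3+\eps)$-approximation.
The extra term says that when this guarantee is nearly tight, certain edges are rarely used by an optimal solution, so we can afford to discard them.

\begin{lemma}
\label{lem:key}
For any fixed $\eps>0$, there is a polynomial-time algorithm that, given $F\subseteq E$, computes a feasible set $M\subseteq F$ such that every feasible set $O\subseteq F$ satisfies
\[
3|O|+|Z|\le(4+\eps)|M|
\]
for each of the following two choices of $Z$:
\begin{itemize}
\item[(i)] the edges of $O$ that overlap no edge of $M$ or have the same position as an edge of $M$;
\item[(ii)] the edges of $O$ that have a twin in $M$.
\end{itemize}
\end{lemma}

The proof follows Cygan's analysis of set packing \cite{Cygan13}, which builds on \cite{BF94,Hal95,CGM13}.
We make two changes.
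First, we keep track of $Z$.
Second, we color cells rather than positions, so that the running time stays polynomial when $s$ is large.

Fix a feasible set $M\subseteq F$.
For $X\subseteq F$, let $N(X)$ be the set of edges of $M$ that conflict with some edge of $X$.
The \emph{footprint} $\phi(e)$ of an edge $e$ in cell number $j$ consists of its agent, the two numbers $j$ and $j+1$, and the members of $N(\{e\})$.
Let $\phi(X)=\bigcup_{e\in X}\phi(e)$.
A footprint contains at most six objects, and edges with disjoint footprints do not conflict.
Moreover, any object belongs to the footprints of at most three members of a feasible set.

A \emph{$c$-move} is a feasible set $X\subseteq F$ that can be partitioned into sets $X_0,X_1,\dots,X_\ell$ of size at most $c$ each, with $0\le\ell\le c\log n$, so that
\[
\phi(X_i)\cap\phi(X_j)=\emptyset\qquad\text{whenever } i,j\ge1\text{ and }|i-j|\ge2 .
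\]
Empty parts are allowed.
The move is \emph{improving} if $|X|>|N(X)|$.
In that case, $(M\setminus N(X))\cup X$ is a feasible set larger than $M$.

\begin{lemma}
\label{lem:search}
For any fixed $c$, one can find an improving $c$-move, or determine that there is none, in polynomial time.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:hash} to $U=\phi(F)$ with $k=\lceil6c^2\log n\rceil$.
Try every map $\chi$ in the family and every feasible $X_0\subseteq F$ of size at most $c$.
Consider the sequences $X_1,\dots,X_\ell\subseteq F$, with $\ell\le c\log n$, in which every $i\ge1$ satisfies the following:
\begin{itemize}
\item $|X_i|\le c$, the set $X_i$ is disjoint from $X_0\cup X_{i-1}$, and $X_0\cup X_{i-1}\cup X_i$ is feasible;
\item $\chi(\phi(X_i))$ is disjoint from $\chi(\phi(X_1\cup\dots\cup X_{i-2}))$.
\end{itemize}
Each such sequence forms a $c$-move $X$ together with $X_0$.
Conversely, every $c$-move arises in this way from a map $\chi$ that is injective on $\phi(X_1\cup\dots\cup X_\ell)$.
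Since $N(X_i)\subseteq\phi(X_i)$, we have
\[
|X|-|N(X)|=|X_0|-|N(X_0)|+\sum_{i=1}^{\ell}\bigl(|X_i|-|N(X_i)\setminus N(X_0\cup X_{i-1})|\bigr).
\]
We can therefore maximize $|X|-|N(X)|$ by dynamic programming.
The state after step $i$ consists of $i$, $X_i$, and $\chi(\phi(X_1\cup\dots\cup X_{i-1}))$, so there are $2^kn^{O(c)}$ states, which is polynomial in $n$.
\end{proof}

To show that improving moves exist, we use a version of \cite[Lemma~3.8]{Cygan13}.
We include its proof, adapted to the form that we need.

\begin{lemma}
\label{lem:graph}
For any integers $\lambda,D\ge1$, there is an integer $c'\ge1$ with the following property.
Let $\Gamma$ be a multigraph of maximum degree at most $3$, with $|V(\Gamma)|\le n$ and $|E(\Gamma)|>(1+1/\lambda)|V(\Gamma)|$.
Suppose that each edge \emph{interferes} with at most $D$ edges, under some symmetric relation.
Then there is an edge set $S$ with more edges than incident vertices, and a partition of $S$ into sets $S_0,\dots,S_\ell$ of size at most $c'$ with $\ell\le c'\log n$, such that no edge of $S_i$ interferes with an edge of $S_j$ when $i,j\ge1$ and $|i-j|\ge2$.
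\end{lemma}

\begin{proof}
Pass to a minimal subgraph satisfying the density inequality.
It is connected, is not a cycle, and has minimum degree at least $2$.
It has no path of $\lambda$ vertices of degree $2$, because deleting them would remove at most $\lambda+1$ edges and preserve the inequality.
Suppressing the vertices of degree $2$ therefore gives a cubic multigraph, possibly with loops.
We call its edges \emph{links}; each link represents at most $\lambda$ original edges.
Two links interfere if some of their original edges do, so each link interferes with at most $\lambda D$ links.

Choose an integer $h$ with $(5/4)^{h-1}\ge120\lambda D$.
We grow a tree with levels $V_0,V_1,\dots$, where $V_0$ consists of an arbitrary root.
In step $i=0,1,\dots$, a link is \emph{banned} if it interferes with a tree link added in step $i-h$ or earlier.
We examine, one at a time, the links incident to $V_i$ that are neither banned nor already examined.
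If a link leads to a vertex outside the current tree, we add the link to the tree and the vertex to $V_{i+1}$.
Otherwise, we call the link \emph{extra}.
We stop as soon as two links are extra.

If step $0$ ends without stopping, there are three possibilities: $|V_1|=3$; or $|V_1|=2$ and an extra link joins the root to $V_1$; or $|V_1|=1$ and there is an extra loop at the root.
We claim that $|V_{i+1}|\ge\frac54|V_i|$ whenever a step $i\ge1$ ends without stopping, and we argue by induction.
Apart from the links to their parents, the vertices of $V_i$ carry $2|V_i|$ link ends.
Each of these ends yields a vertex of $V_{i+1}$, unless its link is extra or banned.
\begin{itemize}
\item There is at most one extra link, and it accounts for at most $\frac23|V_i|$ ends.
This is clear if $|V_i|\ge3$.
Otherwise $|V_1|\le2$ by induction, so the extra link was found in step $0$.
It then has no end in $V_i$, except for a single end when $i=1$ and $|V_1|=2$.
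\item By induction, at most $5(4/5)^{h-1}|V_i|$ tree links were added in steps up to $i-h$.
Thus the banned links account for at most $10\lambda D(4/5)^{h-1}|V_i|\le\frac1{12}|V_i|$ ends.
\end{itemize}
Since $2-\frac23-\frac1{12}=\frac54$, the claim follows, and the process stops within $O(\log n)$ steps.

Take the two extra links together with the at most four tree paths from the root to their endpoints, and let $S$ be the corresponding set of original edges.
Then $S$ has one more edge than it has incident vertices.
Put the edges of the extra links in $S_0$.
For $j\ge1$, put in $S_j$ the edges of the chosen tree links added in steps $(j-1)h,\dots,jh-1$.
Each part has at most $4h\lambda$ edges, and the banning rule gives the condition on interference.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\lambda=\lceil4/\eps\rceil$ and $D=18\cdot16^\lambda$.
Take $c'$ from Lemma~\ref{lem:graph}, and let $c=2\cdot4^\lambda c'$.
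Starting from $M=\emptyset$, apply improving $c$-moves until none is left.
There are at most $n$ moves, so this takes polynomial time by Lemma~\ref{lem:search}.

Fix a feasible set $O\subseteq F$.
Let $H$ be the bipartite graph with sides $O$ and $M$ in which conflicting edges are neighbors; an edge of $O\cap M$ appears on both sides.
All degrees in $H$ are at most $3$.

\paragraph{(Peeling)}
Initially, let $O'=O$ and $M'=M$.
At any time, let $Y$ be the set of members of $O'$ with at most one neighbor in $M'$.
As long as $|Y|>|M|/\lambda$, we perform a \emph{round}: each member of $Y$ and its neighbor in $M'$ become \emph{partners}, and all these pairs are removed from $O'$ and $M'$.
We must check that these neighbors exist and are distinct.

Suppose that $i\le\lambda$ rounds have been performed.
Draw an arc from each $o\in O$ to the partner of each removed neighbor of $o$, omitting loops.
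All in-degrees and out-degrees are at most $3$.
If $o$ has been removed, then its neighbors other than its partner were removed in earlier rounds.
Hence every directed path has at most $i$ arcs.
For $X\subseteq O'$, let $C(X)\supseteq X$ be the set reachable from $X$.
Each set $C(\{o\})$ with $o\in O'$ has at most $1+3+\dots+3^i\le4^\lambda$ members, and each member of $O$ lies in at most $4^\lambda$ such sets.

The members of $C(X)\setminus X$ have been removed and have no neighbors in $M'$.
Their partners are exactly the members of $N(C(X))\setminus M'$.
Therefore
\begin{equation}
\label{eq:closure}
|C(X)|-|N(C(X))|=|X|-|N(X)\cap M'|.
\end{equation}
If $|X|\le2$, then $C(X)$ is a $c$-move with $\ell=0$, so both sides of \eqref{eq:closure} are nonpositive.
It follows that each member of $Y$ has exactly one neighbor in $M'$, and that these neighbors are distinct.
Since a round removes more than $|M|/\lambda$ members of $M'$, the process ends after at most $\lambda$ rounds.

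From now on, $O'$, $M'$, $Y$, and $C$ refer to the final state.
Let $r=|O\setminus O'|=|M\setminus M'|$.

\paragraph{(Two neighbors)}
Let $\Gamma$ be the multigraph on $M'$ in which each $o\in O'$ with exactly two neighbors in $M'$ is an edge joining them.
Say that $o$ and $o'$ interfere if $\phi(C(\{o\}))$ meets $\phi(C(\{o'\}))$.
Each edge of $\Gamma$ interferes with at most $4^\lambda\cdot6\cdot3\cdot4^\lambda=D$ edges.

Suppose that $|E(\Gamma)|>(1+1/\lambda)|M'|$, and take $S=S_0\cup\dots\cup S_\ell$ from Lemma~\ref{lem:graph}.
The sets $X_i=C(S_i)\setminus\bigcup_{j<i}C(S_j)$ show that $C(S)$ is a $c$-move.
It is improving by \eqref{eq:closure}, a contradiction.
Hence $|E(\Gamma)|\le|M'|+|M|/\lambda$.

\paragraph{(Counting)}
Let $\sigma$ be the number of neighboring pairs in $O'\times M'$.
Counting from the side of $O'$ gives
\[
\sigma=3|O'|-|E(\Gamma)|-2|Y|\ge3|O'|-|M'|-3|M|/\lambda .
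\]
For either choice of $Z$, each $o\in Z$ has at most one neighbor in $H$ or has a \emph{mate} in $M$.
Here the mate is the edge at the same position in case~(i), and the twin in case~(ii).
Different members of $Z$ have different mates, because $O$ is feasible.
By the observation at the start of this section, an edge with a mate has degree at most $2$ in $H$, and so does its mate.

If $o\in(Z\cap O')\setminus Y$, then $o$ has at least two neighbors in $M'$.
So $o$ has a mate, and all neighbors of $o$, including the mate, lie in $M'$.
Thus at least $|Z|-r-|Y|$ members of $M'$ have degree at most $2$, and
\[
\sigma\le3|M'|-|Z|+r+|M|/\lambda .
\]
The two bounds give $3|O'|+|Z|-r\le4|M'|+4|M|/\lambda$.
Adding $4r$ to both sides yields $3|O|+|Z|\le(4+4/\lambda)|M|\le(4+\eps)|M|$.
\end{proof}

\subsection{A ratio for each separation}

Our first algorithm repeats the local search on fewer and fewer positions, until what remains is an ordinary matching problem.
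Berman and F\"urer~\cite{BF94} used such a recursion for independent sets in graphs of bounded degree.
In our setting an edge can have arbitrarily many conflicts, so we measure progress by the number of nearby positions instead.

\begin{theorem}
\label{thm:explicit}
For any fixed $\eps>0$, maximum matching with separation $s\ge1$ on a path has a deterministic polynomial-time approximation algorithm with ratio
\[
\frac43\left(1-\frac1{16^s}\right)+\eps .
\]
In particular, the ratio is $5/4+\eps$ for $s=1$.
\end{theorem}

\begin{proof}
Let $E_1=E$. For $i=1,\dots,2s-1$, do the following:
\begin{itemize}
\item Compute $M_i\subseteq E_i$ by Lemma~\ref{lem:key}.
\item Let $E_{i+1}$ consist of the edges of $E_i$ whose position is at distance at least $1$ and at most $s$ from the position of some edge of $M_i$.
\end{itemize}
Since $M_i$ is feasible, none of its positions occurs in $E_{i+1}$.
In particular, the sets $M_i$ use disjoint sets of positions.

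Consider a position $j$ that occurs in $E_{2s}$.
At most $2s$ other positions are within distance $s$ of $j$, and each of $M_1,\dots,M_{2s-1}$ uses one of them.
So at most one of them occurs in $E_{2s}$.
The positions of $E_{2s}$ therefore split into singletons and pairs, such that two positions are within distance $s$ exactly when they lie in the same part.
Merging each pair into one vertex and computing a maximum bipartite matching gives a largest feasible subset $M_{2s}$ of $E_{2s}$.
We return the largest of $M_1,\dots,M_{2s}$; let $m$ be its size.

Let $O$ be an optimal solution, and let $O_i=O\cap E_i$.
For $i<2s$, the set $O_i\setminus O_{i+1}$ is the set $Z$ in case~(i) of Lemma~\ref{lem:key}, applied to $O_i$ and $M_i$.
Hence
\[
4|O_i|\le(4+\eps)m+|O_{i+1}| .
\]
We also have $|O_{2s}|\le m$.
Combining these inequalities gives
\[
\OPT\le\Bigl(1+\frac\eps4\Bigr)m\sum_{i=0}^{2s-1}4^{-i}
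=\Bigl(1+\frac\eps4\Bigr)\cdot\frac43\bigl(1-16^{-s}\bigr)m ,
\]
which implies the theorem.
\end{proof}

The case $s=1$ includes Maximum Rainbow Matching in edge-colored paths, which Le and Pfender~\cite{LP14} showed to be APX-complete: the colors are the agents, and the edges of the path are the positions.
That problem therefore also has a $(5/4+\eps)$-approximation.

\subsection{A ratio for all separations}

For a gain that does not depend on $s$, we can afford only a constant number of local searches.
We now discard twins instead of positions.
If no search succeeds, we are left with many solutions of size about $\frac34\OPT$ that never put the same agent in nearly the same place.
The next lemma turns this variety into a better solution.

The idea is to hand a quarter of the path to the distributions of Lemma~\ref{lem:lp}, which place about $(1-\ee^{-1/4})\OPT$ agents there.
On the rest of the path, the given solutions offer so many alternatives that losing these agents costs almost nothing.
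The total is about $(1-\ee^{-1/4}+\frac34\cdot\frac34)\OPT>0.78\,\OPT$, before small losses.
Choosing slots at random and then filling them by a bipartite matching is an idea that also appears in throughput maximization \cite{AGTW26,CKK26}.

We fix the constants
\[
L=q=99,\qquad g=10^8,\qquad T=qg,\qquad t=\tfrac14,\qquad\eta=\tfrac1{100}.
\]

\begin{lemma}
\label{lem:combine}
Suppose that we are given feasible sets $M_1,\dots,M_T$, each of size at least $0.74\,\OPT$, such that no edge of $M_i$ has a twin in $M_j$ for $i\ne j$.
Then a feasible set of size at least $0.754\,\OPT$ can be computed in deterministic polynomial time.
\end{lemma}

\begin{proof}
Choose a residue modulo $L+1$, which we call the \emph{shift}, and discard the cells whose numbers have this residue.
The maximal runs of remaining cells form an $L$-block system.
Let $K$ be as in Lemma~\ref{lem:lp}, and let $F$ be the set of edges of $M_1\cup\dots\cup M_T$ whose positions lie in blocks.
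We will compute a feasible set of size at least
\begin{equation}
\label{eq:target}
0.221\,K+0.731\,|F|/T .
\end{equation}
This suffices.
Indeed, the sets $M_i$ are disjoint, and each position lies in a block for $99$ of the $100$ shifts.
So the average of \eqref{eq:target} over all shifts is at least $0.99\,(0.221+0.731\cdot0.74)\,\OPT\ge0.754\,\OPT$, and we can try every shift.

Any $s+1$ consecutive positions carry at most $T$ edges of $F$, and each agent has at most $T$ edges in $F$.
Since distinct edges of $F$ are not twins, each agent has at most $L$ edges of $F$ in any one block.

Within each block, sort the edges of $F$ by position, and cut the list into consecutively numbered \emph{bundles} of $g$ edges; the last bundle may be smaller.
Edges that are at least $T$ places apart in the list do not overlap.
Hence there is no overlap between two bundles whose numbers differ by at least $q+1$.

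\paragraph{(Construction)}
Each block independently does one of two things:
\begin{itemize}
\item With probability $t$, it draws a configuration as in Lemma~\ref{lem:lp}. The agents in this configuration are \emph{taken}.
\item Otherwise, it picks a uniformly random residue modulo $q+1$, and \emph{opens} its bundles whose numbers have this residue.
\end{itemize}
Each bundle is open with probability $p=(1-t)/(q+1)$.
Keep one drawn edge for each taken agent.
Then compute a maximum matching in the bipartite multigraph between the untaken agents and the open bundles, where an edge of $F$ joins its agent to its bundle.
The kept edges and the edges of this matching together form a feasible set, which we output.

\paragraph{(A fractional matching)}
For $e\in F$, let $I_e$ indicate that the bundle of $e$ is open; we also write $I_J$ for this indicator when $J$ is the bundle.
Let $U_e$ indicate that the agent of $e$ is not drawn by any block other than the block of $e$.
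Then $U_e$ is independent of $I_e$, and $\pi_e:=\Ex U_e\ge1-t$ by Lemma~\ref{lem:lp}.
Give $e$ the weight
\[
W_e=\frac{(1-\eta)I_eU_e}{g\pi_e},
\qquad\text{so that}\qquad
\Ex W_e=\frac{(1-\eta)p}{g}.
\]
Only edges of the bipartite multigraph have positive weight.
Put $w=1/(g(1-t))$, and note that $1/(g\pi_e)\le w$.
For each bundle $J$, and each agent $v$ with edge set $F_v\subseteq F$, define
\[
R_J=\sum_{e\in J}\frac{(1-\eta)U_e}{g\pi_e},
\qquad
R_v=(1-\eta)w\sum_{e\in F_v}I_e .
\]
The total weight at an open bundle $J$ is $R_J$, and the total weight at an agent $v$ is at most $R_v$.
Both variables have mean at most $1-\eta$, because $|J|\le g$ and $wpT=q/(q+1)$.
Each such variable $R$ therefore satisfies
\[
(R-1)_+\le(R-\Ex R-\eta)_+\le\frac{(R-\Ex R)^2}{4\eta}.
\]
By lowering weights at each vertex whose total exceeds $1$, we obtain a fractional matching, and we lose at most the sum of the excesses.
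A bipartite multigraph has a matching at least as large as any fractional matching.
So the size of the output is always at least
\[
\Phi:=\#\{\text{taken agents}\}+\sum_{e\in F}W_e-\frac1{4\eta}\left(\sum_JI_J(R_J-\Ex R_J)^2+\sum_v(R_v-\Ex R_v)^2\right).
\]

\paragraph{(Expectation)}
Fix a bundle $J$.
The set $\{e\in J\mid U_e=0\}$ is a union of independent random sets, one for each other block.
Each of these has size at most $L^2$, since a configuration has at most $L$ agents and each agent has at most $L$ edges in $J$.
The variable $R_J$ is a constant minus the weight of this union, where $e$ has weight $(1-\eta)/(g\pi_e)\le w$.
Lemma~\ref{lem:var} gives $\Var R_J\le L^2w^2|J|$.
Moreover, $R_J$ is independent of $I_J$.

Similarly, each block contributes at most $L$ edges to $\{e\in F_v\mid I_e=1\}$, so $\Var R_v\le Lw^2p|F_v|$.
Together with Lemma~\ref{lem:lp}, these bounds yield
\begin{align*}
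\Ex\Phi
&\ge(1-\ee^{-t})K+\frac{(1-\eta)p|F|}{g}-\frac{(L^2+L)w^2p|F|}{4\eta}\\
&=(1-\ee^{-t})K+\frac{|F|}{T}\cdot\frac{(1-t)q}{q+1}\left(1-\eta-\frac{L^2+L}{4\eta g(1-t)^2}\right).
\end{align*}
Here $1-\ee^{-1/4}>0.221$, and the coefficient of $|F|/T$ is $0.7425\cdot(0.99-0.0044)>0.731$.
Thus $\Ex\Phi$ is at least \eqref{eq:target}.

\paragraph{(Derandomization)}
Write the number of taken agents as $|A|$ minus the number of untaken agents, and expand the squares in $\Phi$.
This expresses $\Phi$ as a rational linear combination of polynomially many indicators, each of a conjunction of conditions on individual blocks.
The blocks are independent and have polynomially many outcomes each.
Hence we can compute the conditional expectation of $\Phi$, given the outcomes of any set of blocks, in polynomial time.
Fixing the outcomes one block at a time, without decreasing this expectation, gives an outcome with $\Phi\ge\Ex\Phi$.
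\end{proof}

\begin{theorem}
\label{thm:uniform}
There is an absolute constant $\delta>0$ such that maximum matching with separation on a path has a deterministic polynomial-time $(4/3-\delta)$-approximation algorithm, where the separation $s\ge1$ is part of the input.
\end{theorem}

\begin{proof}
Let $\delta=4^{-T}/100$ and $E_1=E$. For $i=1,\dots,T$, do the following:
\begin{itemize}
\item Compute $M_i\subseteq E_i$ by Lemma~\ref{lem:key} with $\eps=\delta$.
\item Let $E_{i+1}$ consist of the edges of $E_i$ that have no twin in $M_i$.
\end{itemize}
No edge of $M_i$ has a twin in $M_j$ for $i\ne j$, so we can run the algorithm of Lemma~\ref{lem:combine} on these sets.
We return the largest of its output and $M_1,\dots,M_T$.

We claim that the result has size at least $(3/4+\delta)\OPT$; this suffices because $1/(3/4+\delta)\le4/3-\delta$.
We may assume that $|M_i|<(3/4+\delta)\OPT$ for all $i$.
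Let $O$ be an optimal solution, and let $d_i=|O\setminus E_i|/\OPT$.
Case~(ii) of Lemma~\ref{lem:key}, applied to $O\cap E_i$, gives
\begin{equation}
\label{eq:loss}
3(1-d_i)+(d_{i+1}-d_i)\le\frac{4|M_i|}{\OPT}+\delta\le3+5\delta .
\end{equation}
Hence $d_{i+1}\le4d_i+5\delta$.
Since $d_1=0$, we get $d_i\le5\delta(4^{i-1}-1)/3\le0.01$ for all $i\le T$.
As $d_{i+1}\ge d_i$, the first inequality in \eqref{eq:loss} now shows that $4|M_i|\ge(2.97-\delta)\OPT$.
So every $M_i$ has size at least $0.74\,\OPT$, and Lemma~\ref{lem:combine} produces a feasible set of size at least $0.754\,\OPT\ge(3/4+\delta)\OPT$.
\end{proof}

\section{Two Dimensions}
\label{sec:2D}

We now let $B=[\beta_1]\times[\beta_2]$, and measure distances by a fixed norm $\|\cdot\|$ on $\R^2$.
The separation $s>0$ is rational.
We assume that the condition $\|z\|\le s$ can be tested in polynomial time for integer vectors $z$, as is the case for $\ell_1$, $\ell_2$, and $\ell_\infty$.

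The ratios in \cite{MSS23} depend on how many small sets are needed to cover a ball.
By combining Lemma~\ref{lem:lp} with the shifting technique of Hochbaum and Maass~\cite{HM85}, we move all dependence on the norm into the running time.
The algorithm is a planar analogue of that of Chuzhoy et al.~\cite{COR06}.

\begin{theorem}
\label{thm:grid}
For any fixed $\eps>0$ and any fixed norm as above, maximum matching with separation on a grid has a deterministic polynomial-time $\bigl(\frac{\ee}{\ee-1}+\eps\bigr)$-approximation algorithm, where $s$ is part of the input.
\end{theorem}

\begin{proof}
Choose rational constants $c_1,c_2>0$ with $c_1\|z\|_\infty\le\|z\|\le c_2\|z\|_\infty$ for all $z$, and fix an integer $k\ge2$.
Tile the grid by squares of $h\times h$ positions, where $h=\lceil s/c_1\rceil$.
For a pair of residues modulo $k$, discard the rows of squares whose numbers have the first residue and the columns of squares whose numbers have the second.
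The remaining positions fall into rectangular blocks with fewer than $kh$ positions on each side.
Positions in different blocks are at distance at least $c_1(h+1)>s$.

Let $h'=\lfloor s/c_2\rfloor+1$.
Any two positions in a square of $h'\times h'$ positions are within distance $s$, and $h/h'\le c_2/c_1+1$.
The blocks therefore form an $L'$-block system for the constant $L'=\lceil k(c_2/c_1+1)\rceil^2$.

Apply Lemma~\ref{lem:lp} with $t=1$, and keep one edge for each agent drawn.
This gives a feasible set of expected size at least $(1-1/\ee)K$.
We derandomize by conditional expectations, as in Lemma~\ref{lem:combine}.
Each position lies in a block for $(k-1)^2$ of the $k^2$ pairs of residues, so some pair has $K\ge(1-1/k)^2\,\OPT$.
Trying all pairs, with $k$ large enough in terms of $\eps$, proves the theorem.
\end{proof}

\section{Future Directions}

The constant $\delta$ in Theorem~\ref{thm:uniform} is $4^{-T}/100$ with $T$ close to $10^{10}$.
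Tuning the parameters would reduce $T$, but the exponential dependence comes from \eqref{eq:loss}, which allows the discarded part of the optimum to grow fourfold in each search.
Can the ratio $5/4+\eps$ be achieved for every $s$?

Lemma~\ref{lem:key} relies on counting edges, and we do not know how to extend Theorems~\ref{thm:explicit} and~\ref{thm:uniform} to weighted instances.
For grids, we leave open whether the ratio $\ee/(\ee-1)$ can be improved by a constant independent of~$s$.

\begin{thebibliography}{99}
\small

\bibitem{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding.
\emph{Journal of the ACM}, 42(4), 1995.

\bibitem{AGTW26}
A.~Armbruster, F.~Grandoni, A.~Tinguely, and A.~Wiese.
Improved approximation algorithms for non-preemptive throughput maximization.
arXiv:2603.29451, 2026.

\bibitem{BF94}
P.~Berman and M.~F\"urer.
Approximating maximum independent set in bounded degree graphs.
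In \emph{SODA}, 1994.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{CKK26}
M.~Cherniavskii, M.~Koshelev, A.~Kupavskii, S.~Moiseev, F.~Ozhegov, and A.~Shekhovtsov.
A $(12/11+\eps)$-approximation for nonpreemptive throughput maximization.
arXiv:2611.24201, 2026.

\bibitem{COR06}
J.~Chuzhoy, R.~Ostrovsky, and Y.~Rabani.
Approximation algorithms for the job interval selection problem and related scheduling problems.
\emph{Mathematics of Operations Research}, 31(4), 2006.

\bibitem{Cygan13}
M.~Cygan.
Improved approximation for 3-dimensional matching via bounded pathwidth local search.
In \emph{FOCS}, 2013. Numbering follows arXiv:1304.1424.

\bibitem{CGM13}
M.~Cygan, F.~Grandoni, and M.~Mastrolilli.
How to sell hyperedges: The hypermatching assignment problem.
In \emph{SODA}, 2013.

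\bibitem{FGMS11}
L.~Fleischer, M.~X. Goemans, V.~S. Mirrokni, and M.~Sviridenko.
Tight approximation algorithms for maximum separable assignment problems.
\emph{Mathematics of Operations Research}, 36(3), 2011.

\bibitem{FY14}
M.~F\"urer and H.~Yu.
Approximating the $k$-set packing problem by local improvements.
In \emph{ISCO}, 2014.

\bibitem{HM26}
M.~Hajiaghayi and D.~Mittal.
Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection.
arXiv:2612.07662, 2026.

\bibitem{Hal95}
M.~M. Halld\'orsson.
Approximating discrete collections via local improvements.
In \emph{SODA}, 1995.

\bibitem{HM85}
D.~S. Hochbaum and W.~Maass.
Approximation schemes for covering and packing problems in image processing and VLSI.
\emph{Journal of the ACM}, 32(1), 1985.

\bibitem{HS89}
C.~A.~J. Hurkens and A.~Schrijver.
On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems.
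\emph{SIAM Journal on Discrete Mathematics}, 2(1), 1989.

\bibitem{LP14}
V.~B. Le and F.~Pfender.
Complexity results for rainbow matchings.
\emph{Theoretical Computer Science}, 524, 2014.

\bibitem{MSS23}
P.~Manurangsi, E.~Segal-Halevi, and W.~Suksompong.
On maximum bipartite matching with separation.
\emph{Information Processing Letters}, 182:106388, 2023.

\bibitem{NSS95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
In \emph{FOCS}, 1995.

\bibitem{WYY26}
C.~Wang, D.~Yu, and W.~Yu.
A $(3/2+\eps)$-approximation for weighted 3-set packing.
arXiv:2611.28541, 2026.

\end{thebibliography}

\end{document}
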